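# SKEW BISUBMODULAR MINIMIZATION WITH UNCERTAIN SKEWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skew bisubmodular functions on $\{-1,0,1\}^n$ can be minimized in polynomial time in the value-oracle model when the skew of each variable is given. We study the case when the skew of the $j$th variable is only known to lie in an interval $[a_j,b_j]\subseteq[0,2]$. We show that the number of queries needed is governed by the quantity $H=\sum_j(\sqrt{b_j}-\sqrt{a_j})^2$. For every choice of intervals, $2^{O(H)}n^{O(\log\log n)}$ queries suffice to find an exact minimizer, while every randomized algorithm needs at least $e^{H/144}/6-1$ queries. The upper bound counts queries only. For intervals of length at most $\delta$, we also give an algorithm that performs $n^{O(\delta n+\log\log n)}$ operations in total. It is strongly polynomial if $\delta\le n^{-1-\varepsilon}$ for a fixed $\varepsilon>0$. Thus $(1+\varepsilon)\log_2 n$ binary digits of each skew are enough for polynomial time, and $(1-\varepsilon)\log_2 n$ digits are not. For skews in $[1/2,1]$, the threshold for polynomially many queries is at $\frac12\log_2 n$ digits.

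**Key words.** skew bisubmodularity, submodularity, value oracle, query complexity, Hellinger distance

**AMS subject classifications.** 68Q25, 68Q17, 90C27

## 1. Introduction.

How accurately must one know the inequalities that a function satisfies in order to minimize it? For submodular functions the question does not arise, since their definition involves no parameters. It does arise as soon as the variables take three values. Huber, Krokhin, and Powell [9] proved that, unless PTIME = NP, a tractable finite-valued core constraint language on three values is either submodular on a chain or $\alpha$-bisubmodular for some $\alpha\in(0,1]$. They also showed that a finite language can determine the *skew* $\alpha$ uniquely.

For explicitly given instances the skew can be ignored, because the basic LP relaxation does not refer to it. In the value-oracle model, the published algorithms [6, 7, 8] use the skew to define the convex sets on which they work. Those in [6, 7] allow each variable to have its own skew, and so do we. We ask what happens when each skew is known only to lie in an interval.

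One cannot simply round the skews and appeal to continuity. The values of the function may be arbitrarily large, so it may violate the inequalities for the rounded skews by an arbitrary amount. Moreover, functions that merely satisfy each defining inequality with some skew close to 1 cannot be minimized with fewer than exponentially many queries (see Example 1).

**Related work.** Whether $\alpha$-bisubmodular functions can be minimized efficiently in the oracle model is a special case of Problem 1 of [9]. It was settled by Huber and Krokhin [8] and by Fujishige, Tanigawa, and Yoshida [7], who introduced skews that depend on the variable. Fujishige and Tanigawa [6] then gave combinatorial weakly and strongly polynomial algorithms. For ordinary bisubmodular functions, see [12], and for recent progress on other classes, see [13]. In all of this work the class is specified exactly. We are not aware of published bounds for inexactly specified skews.

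We use several known ideas. Lemma 1 is a variant of the greedy inequality of Edmonds [3], which was extended to the skew setting in [7, 8]. Our lower bound hides a random tuple inside a simple function, as in [5, 15], and uses Yao's principle [16]. The upper bound on queries follows the pattern of the halving algorithm [11], with random exponential reweightings of the kind used in stochastic localization [4]. The bound on running time uses the relaxation method for linear inequalities [1].

**Contributions.** For every choice of intervals $[a_j,b_j]\subseteq[0,2]$, we determine the logarithm of the query complexity up to a constant factor and an additive term $O(\log n\log\log n)$. It is the squared Hellinger distance $H$ between the vectors of endpoints (Theorem 1). In particular, uncertainty costs the most near skew 0, where the class ceases to be a core [9].

The algorithm behind Theorem 1 may need exponential time between queries. Theorem 2 gives a second algorithm, for intervals of length at most $\delta$, whose whole running time is $n^{O(\delta n+\log\log n)}$. For $\delta n\ge\log\log n$, this is optimal in the worst case up to a factor $O(\log n)$ in the exponent. Corollary 1 restates both results in terms of the number of digits of the skews.

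Both algorithms rest on Proposition 1. It yields a valid cutting plane without using the exact skews, at the price of one recursive call on those variables for which we decline to choose a sign.

## 2. Preliminaries.

**2.1. Skew bisubmodular functions.** Let $D=\{-1,0,1\}$ and $[n]=\{1,\dots,n\}$. We assume $n\ge4$. Order $D$ by $0<1$ and $0<-1$, and order $D^n$ componentwise. An *orthant* is the set of tuples below some member of $\{-1,1\}^n$; it is a Boolean lattice. For $\mathbf x\in D^n$, let $\operatorname{supp}\mathbf x$ be the set of nonzero coordinates and $N(\mathbf x)$ the set of zero coordinates. The tuple $\mathbf x|_A$ agrees with $\mathbf x$ on $A$ and is zero elsewhere. We write $\mathbf e_j$ for the $j$th unit vector and $\mathbb 1[\cdot]$ for the indicator of a statement.

**Definition 1.** *Let $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_n)$ be a vector of positive reals. A function $f:D^n\to\mathbb Q$ is $\boldsymbol\alpha$-bisubmodular if it is submodular in every orthant and*
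$$(1+\alpha_j)f(\mathbf x)\le\alpha_j f(\mathbf x+\mathbf e_j)+f(\mathbf x-\mathbf e_j)\qquad\text{whenever }x_j=0.\tag{1}$$

If all $\alpha_j$ equal some $\alpha\in(0,1]$, this is $\alpha$-bisubmodularity, by Proposition 2 of [9] (for $\alpha=1$, see [2]). The functions studied in [6, 7] satisfy Definition 1, with $\alpha_j$ the ratio of the two weights assigned there to variable $j$. Fixing the values of some variables preserves the property, with the same skews for the remaining variables.

**2.2. Uncertain skews.** Throughout, we are given rational numbers $0\le a_j\le b_j\le2$ with $b_j>0$. The bound 2 is there so that an interval can contain the bisubmodular value 1 in its interior. Note that exchanging $1$ and $-1$ in coordinate $j$ replaces $\alpha_j$ by $1/\alpha_j$.

**Definition 2.** *A function is* admissible *if it is $\boldsymbol\alpha$-bisubmodular for some $\boldsymbol\alpha$ with $\alpha_j\in[a_j,b_j]$ for all $j$. We put*
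$$H_j=\bigl(\sqrt{b_j}-\sqrt{a_j}\bigr)^2\qquad\text{and}\qquad H=\sum_{j=1}^nH_j .$$

An algorithm receives the intervals and a value oracle for an admissible function $f$, and it must return a minimizer of $f$. The following example shows that each variable must have a single true skew, however short the intervals are.

*Example 1.* For $M\ge2$ and $\mathbf v\in\{-1,1\}^n$, let
$$f(\mathbf x,\mathbf y)=M\sum_j|x_j-y_j|-\mathbb 1[\mathbf x=\mathbf v].$$
This function is submodular in every orthant, and each of the inequalities (1) holds with some skew within $2/M$ of 1. Yet finding its minimizer $(\mathbf v,\mathbf v)$ takes $\Omega(2^n)$ queries.

We use the fact that a submodular set function can be minimized in strongly polynomial time [10, 14]. We refer to one such minimization as an *SFM call*.

## 3. Results.

**3.1. Cuts that do not depend on the skews.** Let $\boldsymbol\tau\in D^n$. For $j\in\operatorname{supp}\boldsymbol\tau$ and $\mathbf y\in D^n$, define
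$$\ell_j(\mathbf y)=\begin{cases}1&\text{if }y_j=\tau_j,\\ 0&\text{if }y_j=0,\\ -b_j&\text{if }\tau_j=1,\ y_j=-1,\\ -1/a_j&\text{if }\tau_j=-1,\ y_j=1,\end{cases}$$
with the conventions $1/0=\infty$ and $0\cdot\infty=0$.

**Proposition 1.** *Let $f$ be admissible, let $\boldsymbol\tau\in D^n$, and let $F=\operatorname{supp}\boldsymbol\tau$. Suppose we are given a tuple $\boldsymbol\sigma$ that minimizes $f$ among the tuples agreeing with $\boldsymbol\tau$ on $F$. Then $|F|+1$ SFM calls suffice to find $\mathbf z\in D^n$ and numbers $c_j\ge0$, $j\in F$, such that*
$$f(\mathbf y)\ge f(\mathbf z)+\sum_{j\in F}c_j\ell_j(\mathbf y)\qquad\text{for all }\mathbf y\in D^n.\tag{2}$$

Finding $\boldsymbol\sigma$ is an instance of our problem with variable set $N(\boldsymbol\tau)$. By *probing* $\boldsymbol\tau$ we mean solving this instance recursively and then computing $\mathbf z$ and the numbers $c_j$.

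For the proof we need a lemma. Let $f$ be $\boldsymbol\alpha$-bisubmodular, let $\boldsymbol\sigma\in D^n$, and let $E=\operatorname{supp}\boldsymbol\sigma$. The set function $\Phi(A)=f(\boldsymbol\sigma|_A)$, $A\subseteq E$, is submodular. For $j\in E$, let $\xi_j(\mathbf y)$ be $1$, $0$, or $-\alpha_j^{\sigma_j}$ according to whether $y_j$ is $\sigma_j$, $0$, or $-\sigma_j$.

**Lemma 1.** *Assume that $f(\boldsymbol\sigma)\le f(\mathbf y)$ for all $\mathbf y\ge\boldsymbol\sigma$. Number the elements of $E$ as $1,\dots,m$ in any order. Then, for all $\mathbf y\in D^n$,*
$$f(\mathbf y)\ge\Phi(\emptyset)+\sum_{j=1}^m\bigl(\Phi([j])-\Phi([j-1])\bigr)\,\xi_j(\mathbf y).\tag{3}$$

*Proof.* Let $g(\mathbf y)$ be the left-hand side of (3) minus the right-hand side. Each $\xi_j$ depends on one variable and satisfies (1) with equality, so $g$ is $\boldsymbol\alpha$-bisubmodular. Also, $g(\boldsymbol\sigma|_{[k]})=0$ for $0\le k\le m$.

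We show by downward induction on $k$ that $g(\mathbf y)\ge0$ whenever $\mathbf y$ agrees with $\boldsymbol\sigma$ on $[k]$. For $k=m$ we have $g(\mathbf y)=f(\mathbf y)-f(\boldsymbol\sigma)\ge0$.

Now assume the claim for $k$, and let $\mathbf y$ agree with $\boldsymbol\sigma$ on $[k-1]$. Let $\mathbf y'$, $\mathbf y^0$, and $\mathbf y''$ be obtained from $\mathbf y$ by setting coordinate $k$ to $\sigma_k$, $0$, and $-\sigma_k$, respectively. Submodularity in an orthant containing $\mathbf y'$ gives
$$g(\mathbf y')-g(\mathbf y^0)\le g(\boldsymbol\sigma|_{[k]})-g(\boldsymbol\sigma|_{[k-1]})=0 .$$
Inequality (1) then forces $g(\mathbf y'')\ge g(\mathbf y^0)$. Hence $g(\mathbf y'')\ge g(\mathbf y^0)\ge g(\mathbf y')\ge0$, and $\mathbf y$ is one of these three tuples. ∎

*Proof of Proposition 1.* We have $F\subseteq E$, and $\boldsymbol\sigma$ satisfies the assumption of Lemma 1. For $A\subseteq E$, let
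$$h(A)=\min\{\Phi(A')\mid A\subseteq A'\subseteq E\}.$$
This function is nondecreasing. It is also submodular, as one sees by taking the union and the intersection of two minimizing sets. By the choice of $\boldsymbol\sigma$, we have $h(F)=h(E)=\Phi(E)$.

Add the elements of $E$ to the empty set one at a time, starting with those of $F$, and let $c_j\ge0$ be the increase in $h$ when $j$ is added. Then $c_j=0$ for $j\notin F$. Let $\mathbf z\le\boldsymbol\sigma$ satisfy $f(\mathbf z)=h(\emptyset)$. All this takes $|F|+1$ SFM calls. By submodularity of $h$,
$$f(\mathbf z)+\sum_{j\in A}c_j\le h(A)\le\Phi(A)\qquad\text{for all }A\subseteq E,\tag{4}$$
with equality throughout for $A=E$.

Given $\mathbf y$, write $\xi_j$ for $\xi_j(\mathbf y)$ and number $E$ so that $\xi_1\ge\dots\ge\xi_m$. Put $\xi_0=1$ and $\xi_{m+1}=0$. Inequality (3) can be rewritten as
$$f(\mathbf y)\ge\sum_{k=0}^m(\xi_k-\xi_{k+1})\,\Phi([k]).$$
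Only the coefficient of $\Phi(E)$ can be negative. We may therefore substitute (4), which gives $f(\mathbf y)\ge f(\mathbf z)+\sum_{j\in F}c_j\xi_j$. Finally, $\xi_j\ge\ell_j(\mathbf y)$ for $j\in F$, because $a_j\le\alpha_j\le b_j$. ∎

**3.2. The main theorems.** We now state our results. The proofs are given in sections 3.3–3.5. All implied constants are absolute, except in statements that involve a fixed $\varepsilon$.

**Theorem 1.** *Let $[a_1,b_1],\dots,[a_n,b_n]$ be any intervals as in section 2.2.*

1. *A randomized algorithm that minimizes every admissible function with probability at least $1/2$ makes at least $e^{H/144}/6-1$ queries in the worst case.*
2. *There is a deterministic algorithm that minimizes every admissible function with $2^{O(H)}n^{O(\log\log n)}$ queries. If $H\le n^{-\varepsilon}$ for a fixed $\varepsilon>0$, then it makes polynomially many queries.*

In particular, the deterministic and randomized query complexities are both $2^{\Theta(H)}$ when $H\ge\log n\log\log n$ and $n$ is large.

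**Theorem 2.** *If $b_j-a_j\le\delta$ for all $j$, where $0<\delta\le2$, then every admissible function can be minimized deterministically with $n^{O(\delta n+\log\log n)}$ queries and arithmetic operations. If $\delta\le n^{-1-\varepsilon}$ for a fixed $\varepsilon>0$, then the algorithm is strongly polynomial.*

Say that a skew in $(0,1]$ is *known to $t$ digits* if its interval has the form $[i2^{-t},(i+1)2^{-t}]$ for an integer $i$.

**Corollary 1.** *Fix $\varepsilon>0$, and suppose that all skews lie in $(0,1]$ and are known to $t$ digits.*

1. *If $t\ge(1+\varepsilon)\log_2n$, then minimization is possible in strongly polynomial time. If $t\le(1-\varepsilon)\log_2n$, then $2^{\Omega(n^\varepsilon)}$ queries are needed for some choice of the intervals.*
2. *Suppose that all intervals lie in $[1/2,1]$. If $t\ge(\frac12+\varepsilon)\log_2n$, then polynomially many queries suffice. If $t\le(\frac12-\varepsilon)\log_2n$, then $2^{\Omega(n^{2\varepsilon})}$ queries are needed for every choice of such intervals.*

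*Proof.* If all intervals are $[0,2^{-t}]$, then $H=n2^{-t}$. If they lie in $[1/2,1]$, then $n4^{-t}/4\le H\le n4^{-t}/2$. Apply Theorems 1 and 2. ∎

**3.3. Proof of Theorem 1(1).** We may assume that all $a_j$ are positive. Indeed, shrinking the intervals only makes the problem easier, and $H$ depends continuously on the endpoints. Put
$$p_j=\frac{b_j-a_j}{12b_j},\qquad f_0(\mathbf x)=\sum_jp_j\bigl(\mathbb 1[x_j=1]+a_j\mathbb 1[x_j=-1]\bigr).$$
For $\mathbf v\in\{-1,1\}^n$, let $d_j=2p_j$ if $v_j=1$, and let $d_j=(a_j+b_j)p_j$ if $v_j=-1$. Define
$$\psi_{\mathbf v}(\mathbf x)=\max\Bigl\{0,\ 1+f_0(\mathbf v)-\sum_{j:\,x_j\ne v_j}d_j\Bigr\},\qquad f_{\mathbf v}=f_0-\psi_{\mathbf v}.$$

We first check that $f_{\mathbf v}$ is admissible. In each orthant, $f_0$ is modular and $\psi_{\mathbf v}$ is a convex function of a nondecreasing modular function, so $f_{\mathbf v}$ is submodular there. For $\mathbf x$ with $x_j=0$, put $s^\pm=f_{\mathbf v}(\mathbf x\pm\mathbf e_j)-f_{\mathbf v}(\mathbf x)$. Then (1) reads $\alpha_js^++s^-\ge0$.

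- If $v_j=1$, then $s^+\ge-p_j$ and $s^-=a_jp_j$, so we can take $\alpha_j=a_j$.
- If $v_j=-1$, then $s^+=p_j$ and $s^-\ge-b_jp_j$, so we can take $\alpha_j=b_j$.

Since $f_{\mathbf v}(\mathbf v)=-1$ and $f_0\ge0$, every minimizer $\mathbf x$ of $f_{\mathbf v}$ has $\psi_{\mathbf v}(\mathbf x)>0$.

Now choose the $v_j$ independently, with $\Pr[v_j=1]=r_j/(1+r_j)$, where $r_j=(a_j+b_j)/2$. We claim that
$$\Pr[\psi_{\mathbf v}(\mathbf x)>0]\le e^{1-H/144}\qquad\text{for every }\mathbf x\in D^n.\tag{5}$$
As $\psi_{\mathbf v}$ is nondecreasing, we may assume that $\mathbf x\in\{-1,1\}^n$. Then $\psi_{\mathbf v}(\mathbf x)>0$ if and only if $\sum_jX_j>-1$, where the independent random variables $X_j$ are given by the following table.

| | $v_j=1$ | $v_j=-1$ |
|---|---|---|
| $x_j=1$ | $p_j$ | $-b_jp_j$ |
| $x_j=-1$ | $-p_j$ | $a_jp_j$ |

In both rows we have $|X_j|\le1$ and
$$\mathbb E X_j=-\frac{(b_j-a_j)p_j}{2(1+r_j)},\qquad \mathbb E X_j^2\le\frac{(r_j+b_j^2)p_j^2}{1+r_j}\le\frac{3b_jp_j^2}{1+r_j}.$$
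Using $e^u\le1+u+u^2$ for $|u|\le1$, together with $1+r_j\le3$ and $(b_j-a_j)^2\ge b_jH_j$, we get
$$\mathbb E e^{X_j}\le1-\frac{(b_j-a_j)^2}{48b_j(1+r_j)}\le e^{-H_j/144}.$$
Markov's inequality now gives (5).

Consider a deterministic algorithm that makes at most $Q$ queries, and run it on $f_0$. Suppose that $\psi_{\mathbf v}$ vanishes on all the queries and on the output. Then the algorithm behaves in the same way on $f_{\mathbf v}$, and it fails. By (5), its probability of success on $f_{\mathbf v}$ is at most $(Q+1)e^{1-H/144}$. By averaging, the same bound holds for randomized algorithms. Hence $Q+1\ge e^{H/144}/(2e)$. ∎

**3.4. Proof of Theorem 1(2).** The algorithm keeps a set $S$ of tuples that might still be better than every tuple found so far. After probing $\boldsymbol\tau$, it can discard all $\mathbf y\in S$ such that
$$\sum_{j\in\operatorname{supp}\boldsymbol\tau}c_j\ell_j(\mathbf y)\ge0.\tag{6}$$
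We need a tuple $\boldsymbol\tau$ that discards many tuples, whatever the $c_j$ turn out to be, and whose zero set is small.

We measure sets of variables by $\omega(V)=\sum_{j\in V}\omega_j$, where $\omega_j=H_j+n^{-2}$. The letter $n$ always denotes the original number of variables, also inside recursive calls. Let $C=32000$.

**Lemma 2.** *Let $V\subseteq[n]$ satisfy $\omega(V)\le W$, let $S\subseteq D^V$ be nonempty, and let $K\ge4$. Put $B=\ln(8n)+CK^3W$. There is $\boldsymbol\tau\in D^V$ with the following properties:*

1. *For every choice of numbers $c_j\ge0$, at least $e^{-4B}|S|/(32n^2)$ members of $S$ satisfy* (6).
2. *$\omega(N(\boldsymbol\tau))\le5W/8$, and if $K\ge B^2$, then $\omega(N(\boldsymbol\tau))\le W/K$.*

*Proof.* Let $S_j^\pm=\{\mathbf y\in S\mid y_j=\pm1\}$, and let $\mathcal A$ consist of these sets and $S$ itself. For a weight function $w:S\to\mathbb R_{\ge0}$, write $w(A)$ for the total weight of $A$. Such a function determines a tuple $\boldsymbol\tau$ by the first applicable line of
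$$\tau_j=\begin{cases}1&\text{if }w(S_j^+)\ge e^{1/n}\,b_j\,w(S_j^-),\\ -1&\text{if }w(S_j^+)\le e^{-1/n}a_j\,w(S_j^-),\\ 0&\text{otherwise.}\end{cases}\tag{7}$$
Thus $\tau_j=0$ only if both weights are positive and the logarithm of their ratio lies in a fixed interval of length
$$\lambda_j=\ln(b_j/a_j)+2/n,$$
where $\lambda_j=\infty$ if $a_j=0$. We will use the estimate
$$b_j\min\{1,\lambda_j^2\}\le32\,\omega_j.\tag{8}$$
If $a_j\le b_j/4$, it holds because $b_j\le4H_j$. Otherwise $\ln(b_j/a_j)\le2\sqrt{H_j/a_j}\le4\sqrt{H_j/b_j}$, and so $b_j\lambda_j^2\le32H_j+16n^{-2}$.

*Step 1: a sufficient condition for property* 1. Call $w$ *spread* if $w(S)>0$,
$$\sum_{\mathbf y\in S}w(\mathbf y)^2\le8|S|,$$
and every $A\in\mathcal A$ has either $w(A)=0$ or $w(A)\ge e^{-2B}|S|$. We show that the tuple (7) then has property 1.

Let $R$ be the set of members of $S$ satisfying (6). We claim that $w(R)\ge e^{-2B}|S|/(2n)$. This is clear if $w(S\setminus R)=0$. Otherwise, sum the left-hand side of (6) over $S\setminus R$ with weights $w$. The result is negative, so some $j\in\operatorname{supp}\boldsymbol\tau$ satisfies $\sum_{\mathbf y\in S\setminus R}w(\mathbf y)\ell_j(\mathbf y)<0$. If $\tau_j=1$, this gives
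$$w(S_j^+\setminus R)<b_jw(S_j^-)\le e^{-1/n}w(S_j^+).$$
If $\tau_j=-1$, then $w(S_j^+)>0$, so $a_j>0$ by (7), and
$$w(S_j^-\setminus R)<w(S_j^+)/a_j\le e^{-1/n}w(S_j^-).$$
In both cases $R$ carries at least a fraction $1-e^{-1/n}\ge1/(2n)$ of the weight of some set in $\mathcal A$ of positive weight. This proves the claim. By the Cauchy–Schwarz inequality, $w(R)^2\le8|R||S|$, and property 1 follows.

*Step 2: a preliminary weight function.* Start with $w\equiv1$ and all variables unmarked, and apply the following rules for as long as possible.

(i) If $j$ is unmarked and $w(S_j^+)\le500\,b_jw(S)$, mark $j$. If $K^3\lambda_j^2\le1$, multiply the weights in $S_j^+$ by $e^{-K^3\lambda_j^2}$. Otherwise, set to zero all weights in the lighter of $S_j^+$ and $S_j^-$.

(ii) If $0<w(A)<w(S)/(4n)$ for some $A\in\mathcal A$, set all weights in $A$ to zero.

Rule (ii) is applied at most $2n$ times. Together, these applications multiply $w(S)$ by at least $(1-1/(4n))^{2n}\ge1/2$.

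For rule (i), let $x=w(S_j^+)/w(S)\le500b_j$. In its first case, $w(S)$ is multiplied by at least $e^{-xK^3\lambda_j^2}$, by convexity of the exponential. In its second case, $w(S)$ is multiplied by at least $1-\min\{x,1/2\}\ge e^{-2x}$. By (8), both factors are at least $e^{-CK^3\omega_j}$.

The final weight function $w_0$ therefore satisfies $w_0(S)\ge e^{-CK^3W}|S|/2$. Since rule (ii) no longer applies,
$$w_0(A)\ge e^{-B}|S|\qquad\text{for all }A\in\mathcal A\text{ with }w_0(A)>0.\tag{9}$$
As $w_0\le1$, it is spread.

Let $J$ be the set of marked variables with $K^3\lambda_j^2\le1$. For a marked variable $j\notin J$, one of the sets $S_j^\pm$ has weight zero. An unmarked variable satisfies
$$w_0(S_j^+)>500\,b_jw_0(S).\tag{10}$$
Hence the tuple determined by $w_0$ has its zeros in $J$. If $K<B^2$ and $\omega(J)\le W/2$, we are done.

*Step 3: a random perturbation.* Let $\theta_j$, $j\in J$, be independent and uniform on $[-1,1]$, and define
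$$w(\mathbf y)=w_0(\mathbf y)\exp\Bigl(\sum_{j\in J:\,y_j=1}K\lambda_j\theta_j\Bigr),\qquad q(\mathbf y)=\sum_{j\in J:\,y_j=1}K^2\lambda_j^2 .$$
Each value $w_0(\mathbf y)$ is either $0$ or $e^{-Kq(\mathbf y)}$. For $A\in\mathcal A$ of positive weight, let $\langle\cdot\rangle_A$ denote the average over $A$ with weights $w_0$. By (9),
$$\langle e^{Kq}\rangle_A\le|S|/w_0(A)\le e^B.\tag{11}$$
We show that, with positive probability, the following conditions all hold. Here $\boldsymbol\tau$ is the tuple determined by $w$.

(a) $\sum_{\mathbf y}w(\mathbf y)^2\le8|S|$.

(b) $w(S)\le8e^{B/K}w_0(S)$.

(c) $w(A)\ge e^{-2B/\sqrt K}w_0(A)$ for all $A\in\mathcal A$.

(d) $\omega(J\cap N(\boldsymbol\tau))\le\omega(J)/K$.

We have $\mathbb Ee^{u\theta_j}\le e^{u^2/2}$ for all real $u$. Hence $\mathbb E\,w(\mathbf y)^2\le e^{(2-2K)q(\mathbf y)}\le1$. Likewise, by (11) and Jensen's inequality,
$$\mathbb E\,w(S)\le w_0(S)\langle e^q\rangle_S\le e^{B/K}w_0(S).$$
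So each of (a) and (b) fails with probability at most $1/8$.

For (c), let $A\in\mathcal A$ have positive weight, and put $\pi_j=\langle\mathbb 1[y_j=1]\rangle_A$. By Jensen's inequality and (11),
$$\ln\frac{w(A)}{w_0(A)}\ge\sum_{j\in J}K\lambda_j\pi_j\theta_j\qquad\text{and}\qquad\sum_{j\in J}(K\lambda_j\pi_j)^2\le\langle q\rangle_A\le\frac BK .$$
By Hoeffding's inequality, the first sum is below $-2B/\sqrt K$ with probability at most $e^{-2B}\le(8n)^{-2}$. There are at most $2n+1$ sets $A$, so (c) fails with probability less than $1/8$.

For (d), fix $j\in J$ and all $\theta_i$ with $i\ne j$. Then $w(S_j^-)$ is fixed, while $w(S_j^+)$ is proportional to $e^{K\lambda_j\theta_j}$. By the remark after (7), $\Pr[\tau_j=0]\le1/(2K)$. By Markov's inequality, (d) fails with probability at most $1/2$.

The four failure probabilities sum to less than 1, so we can fix $w$ satisfying (a)–(d). By (a), (c), (9), and $K\ge4$, this function is spread, which gives property 1.

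If $\omega(J)>W/2$, then (d) gives $\omega(N(\boldsymbol\tau))\le W-\frac34\omega(J)\le5W/8$. This settles the case $K<B^2$.

Finally, let $K\ge B^2$. For every unmarked $j$, conditions (c), (10), and (b) give
$$w(S_j^+)\ge\frac{500}{8e^3}\,b_jw(S)\ge e^{1/n}b_jw(S_j^-).$$
For a marked $j\notin J$, one of the sets $S_j^\pm$ still has weight zero. So $N(\boldsymbol\tau)\subseteq J$, and (d) gives $\omega(N(\boldsymbol\tau))\le W/K$. ∎

We can now describe the algorithm. Its input is a function obtained from $f$ by fixing the variables outside a set $V$, together with a bound $W\ge\omega(V)$. Initially, $V=[n]$ and $W=H+1/n$. If $W<n^{-2}$, then $V$ is empty and there is nothing to do. Otherwise, with $L=\ln(8n)+C$, put
$$(K,W')=\begin{cases}(4,\ 5W/8)&\text{if }W>L^{-6},\\ (W^{-1/3},\ W^{4/3})&\text{if }W\le L^{-6}.\end{cases}$$
In the second case, $B=L$ and $K\ge B^2$. In both cases, therefore, Lemma 2 guarantees $\omega(N(\boldsymbol\tau))\le W'$.

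Start with $S=D^V$. While $S$ is nonempty, take $\boldsymbol\tau$ from Lemma 2, probe it using the bound $W'$ in the recursive call, and delete from $S$ all tuples satisfying (6). Return the best of the tuples $\mathbf z$ that were found. The choice of $\boldsymbol\tau$ requires no queries. Every tuple is eventually deleted, so by (2) the output is a minimizer.

By Lemma 2, the number of probes is $O(n^3e^{4B})=e^{O(K^3W)}n^{O(1)}$. Each probe consists of one recursive call and polynomially many further queries. The total number of queries is thus at most the product of the factors $e^{O(K^3W)}n^{O(1)}$ over the levels of the recursion.

There are $O(\log(2+H)+\log\log n)$ levels with $W>L^{-6}$, and their values of $W$ sum to $O(H+1)$. On each later level, $K^3W=1$ and $\ln(1/W)$ grows by a factor $4/3$, so there are $O(\log\log n)$ such levels. The product is therefore
$$2^{O(H)}\,n^{O(\log(2+H)+\log\log n)}.$$
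If $H\le\log^2n$, then $\log(2+H)=O(\log\log n)$. Otherwise $\log n\cdot\log(2+H)=O(H)$. In both cases we obtain the stated bound.

Finally, let $H\le n^{-\varepsilon}$, where we may assume $\varepsilon\le1$. For large $n$, the initial value of $W$ is at most $\min\{L^{-6},n^{-\varepsilon/2}\}$. The recursion then has at most $1+\log_{4/3}(4/\varepsilon)$ levels, and each contributes a polynomial factor. ∎

**3.5. Proof of Theorem 2.** To avoid storing the set $S$, we keep one fractional point for each small set of variables that could all take the value 1.

Let $T=\min\{\lceil1/\delta\rceil,n^2\}$, so that $\delta\le2/T$ and $n/T\le\delta n+1$. Round the endpoints of the intervals outwards to multiples of $1/T$. The function remains admissible, and now $b_j-a_j\le4/T$.

Consider a recursive call with a set $V$ of $m\ge1$ variables, and let $k=\lceil40m/T\rceil$. Call a tuple in $D^V$ *improving* if its value is smaller than that of every tuple $\mathbf z$ found so far in this call. We identify $\mathbf y\in D^V$ with the point of $[0,1]^{2m}$ that has coordinates $y_j^+=\mathbb 1[y_j=1]$ and $y_j^-=\mathbb 1[y_j=-1]$.

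For each $k$-element set $P\subseteq V$, we keep a point $\mathbf u^P$ in the face
$$G_P=\{\mathbf x\in[0,1]^{2m}\mid x_j^+=1\text{ and }x_j^-=0\text{ for all }j\in P\}.$$
Initially it is a vertex of this face. The set $P$ is *live* as long as $\mathbf u^P$ has been updated at most $288mT^4$ times. We will maintain the following invariant:

(∗) If $G_P$ contains an improving tuple, then $P$ is live.

The algorithm works in rounds. Each round starts by choosing a maximal family $P_1,\dots,P_r$ of pairwise disjoint live sets. Let $U$ be the set of variables that they do not cover. By (∗), an improving tuple takes the value 1 on fewer than $k$ variables of $U$.

*First case: $k\ge2$ and $|U|\ge m/2$.* For each $A\subseteq U$ with $|A|<k$, probe the tuple that is $1$ on $A$, $-1$ on $U\setminus A$, and $0$ elsewhere. Then stop. If $\mathbf y$ was improving, then all $\ell_j(\mathbf y)$ are nonnegative for the choice $A=\{j\in U\mid y_j=1\}$. By (2), a minimizer has been found.

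*Second case: $k=1$ or $|U|<m/2$.* We choose integers $t_1,\dots,t_r\in[T]$ as described below and put
$$\mathbf x=\frac{\sum_it_i\mathbf u^{P_i}}{\sum_it_i}.$$
(If $r=0$, then $U=V$ and $\mathbf x$ is not needed.) For $j\notin U$, let
$$\tau_j=\begin{cases}1&\text{if }x_j^+-b_jx_j^-\ge1/T,\\ -1&\text{if }a_jx_j^--x_j^+\ge1/T,\\ 0&\text{otherwise.}\end{cases}$$
For $j\in U$, let $\tau_j=-1$ if $k=1$, and let $\tau_j=0$ if $k\ge2$.

If $j\notin U$ and $\tau_j=0$, then $|x_j^+-b_jx_j^-|<5/T$. Since $\sum_it_i\le rT$, this implies
$$\Bigl|\sum_it_i\bigl((\mathbf u^{P_i})_j^+-b_j(\mathbf u^{P_i})_j^-\bigr)\Bigr|<5r.\tag{12}$$
For the index $i$ with $j\in P_i$, the coefficient of $t_i$ in (12) is 1. So for independent uniform $t_i$, inequality (12) holds with probability at most $10r/T\le10m/(kT)$. Hence some choice of the $t_i$ makes it hold for at most $10m^2/(kT)\le m/4$ variables $j\notin U$.

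We find such a choice by the method of conditional expectations. The coefficients in (12) are bounded and will have a common denominator of size $n^{O(1)}$, so the conditional probabilities can be computed in polynomial time by dynamic programming.

Now probe $\boldsymbol\tau$, and let $F'=\operatorname{supp}\boldsymbol\tau\setminus U$. If $k=1$, then $\ell_j(\mathbf y)\ge0$ for all $j\in U$ and all improving $\mathbf y$. For every $k$, then, (2) shows that each tuple $\mathbf y$ which is still improving satisfies
$$\sum_{j\in F'}c_j\ell_j(\mathbf y)<0.$$
If $c_j=0$ for all $j\in F'$, there is no such tuple and we stop.

Otherwise, regard each $\ell_j$, $j\in F'$, as the linear form $y_j^+-b_jy_j^-$ if $\tau_j=1$, and as $y_j^--y_j^+/a_j$ if $\tau_j=-1$. In the latter case $a_j\ge1/T$, by the definition of $\tau_j$. The linear form
$$\ell=\frac{\sum_{j\in F'}c_j\ell_j}{\sum_{j\in F'}c_j}$$
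has Euclidean norm at most $3T$, is negative on improving tuples, and satisfies $\ell(\mathbf x)\ge1/(2T)$. Hence $\ell(\mathbf u^P)\ge1/(2T)$ for some $P\in\{P_1,\dots,P_r\}$.

Round the coefficients of $\ell$ towards zero to multiples of $1/(8mT)$, and call the resulting vector $\mathbf g$. Then $\|\mathbf g\|\le3T$, and $\mathbf g\cdot(\mathbf u^P-\mathbf y)\ge1/(4T)$ for every improving $\mathbf y$. We end the round by replacing $\mathbf u^P$ with the projection of $\mathbf u^P-\mathbf g/(36T^3)$ onto $G_P$. Its coordinates remain multiples of $1/(288mT^4)$.

*Correctness.* Suppose that $\mathbf y\in G_P$ is improving. Then it was improving at all earlier times, so each update of $\mathbf u^P$ has decreased $\|\mathbf u^P-\mathbf y\|^2$ by at least
$$\frac{2}{36T^3}\cdot\frac1{4T}-\frac{9T^2}{(36T^3)^2}=\frac1{144T^4}.$$
This squared distance was initially at most $2m$, which proves (∗). Thus the algorithm stops only when it has found a minimizer.

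*Running time.* Every round but the last updates the point of a live set, so there are $n^{O(k)}$ rounds. A call therefore makes $n^{O(k)}$ recursive calls and performs $n^{O(k)}$ other operations.

If $k\ge2$, then $k\le80m/T$, and the recursive calls have at most $3m/4$ variables. Along any branch of the recursion, these values of $k$ sum to $O(n/T)=O(\delta n+1)$.

If $k=1$, then $10m/T\le1/4$, and the recursive calls have at most $10m^2/T$ variables. So at each such level the ratio $10m/T$ is replaced by at most its square. As long as $m\ge1$, the ratio is at least $10n^{-2}$, so there are $O(\log\log n)$ such levels. Altogether we obtain $n^{O(\delta n+\log\log n)}$ operations.

Finally, let $\delta\le n^{-1-\varepsilon}$, where we may assume $\varepsilon\le1$. Then the ratio starts at no more than $10n^{-\varepsilon}$, so the depth of the recursion is bounded in terms of $\varepsilon$. Outside the SFM calls, values of $f$ are only compared and used to compute $\mathbf g$. Apart from the input endpoints, all other numbers have $O(\log n)$ bits. Hence the algorithm is strongly polynomial. ∎

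## 4. Conclusion and discussion.

We have determined, up to a constant factor in the exponent and a factor $n^{O(\log\log n)}$, how many queries it takes to minimize a skew bisubmodular function whose skews lie in given subintervals of $[0,2]$.

The appearance of the Hellinger distance has a probabilistic interpretation. Inequality (1) says that $f$ does not decrease in expectation when a zero is replaced by a random sign, with odds $\alpha_j$ to 1 in favor of $+1$. A vector of skews thus corresponds to a product distribution on $\{-1,1\}^n$, and $H$ measures how well a single sample distinguishes the two extreme distributions allowed by the intervals.

Our results leave two gaps. First, the algorithm of Theorem 1(2) handles sets of up to $3^n$ tuples, while the bound in Theorem 2 depends on $\delta n$ rather than on $H$. For skews in $[1/2,1]$ that are known to within $n^{-2/3}$, for example, we have a polynomial number of queries but no polynomial-time algorithm.

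**Problem 1.** *Can admissible functions be minimized in time $2^{O(H)}n^{O(\log\log n)}$?*

Second, the factor $n^{O(\log\log n)}$ comes from the depth of the recursion, and the lower bound gives no reason to believe that it is necessary.

**Problem 2.** *Do $2^{O(H)}n^{O(1)}$ queries always suffice?*

By Theorem 1(1), a positive answer would mean that the query complexity is polynomial exactly when $H=O(\log n)$.
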